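# The exact price of submodular profits in combinatorial problems with rational objective

Claude

*Autonomous unpublished manuscript*

**Abstract** Correa, Fernandes and Wakabayashi showed that, under increasing constraints, an α-approximation for nonnegative linear costs yields an α-approximation for the ratio of a nonnegative linear cost to a nonnegative linear profit. We determine how far this extends to monotone submodular profits of curvature at most κ. We obtain an explicit factor θ(α, κ), which equals α precisely when κ ≤ 1 − 1/α. Our main result is a matching lower bound for every problem closed under series-parallel substitution, a class containing the usual path, cut and Steiner problems. If the linear version has an NP-hard gap α, then no constant factor below θ(α, κ) is possible unless P = NP, even for explicit coverage profits. In particular, the threshold for connecting two vertices at minimum cost-to-coverage ratio is 3.146…. If 3SAT needs superpolynomial circuits at all large lengths, the same formula relates the best nonuniform factors of the two versions of any such problem with a constant-factor approximation, even when those factors are unknown. Vertex cover is not closed under substitution and admits a smaller factor for κ > 1/2, which is optimal under the Unique Games Conjecture.

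**Keywords** Hardness of approximation · Rational objective · Submodular functions · Curvature

**Mathematics Subject Classification** 68W25 · 68Q17 · 90C27

## 1 Introduction

We study the limits of a method that turns approximation algorithms for linear objectives into algorithms for cost-to-profit ratios. Consider a network that must meet some connectivity requirements, and whose profit is the total value of the clients served by its links. If no client can be served by two links, the profit is linear. Once service areas overlap, it is only submodular. We ask how much overlap the method tolerates, and how much must be lost beyond that point.

Megiddo [20] reduced the exact optimization of a ratio of linear functions to linear optimization. Hashizume, Fukushima, Katoh and Ibaraki [13] treated approximation algorithms that accept weights of both signs. Correa, Fernandes and Wakabayashi [7] proved that nonnegative weights suffice when every superset of a feasible set is feasible. Their reduction preserves the approximation factor, and so it cannot be improved for linear profits.

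Submodular profits have been studied mostly without such feasibility requirements. When every set is feasible, a greedy algorithm approximates the ratio of a linear cost to a monotone submodular profit within e/(e − 1); see Bai, Iyer, Wei and Bilmes [1] and Perrault, Healey, Wen and Valko [22]. Tight bounds are also known for the difference between such a profit and a linear cost [3,11,15]. The distance of a profit from linearity is commonly measured by its curvature κ ∈ [0, 1], introduced by Conforti and Cornuéjols [6]. Sviridenko, Vondrák and Ward [23] showed that 1 − κ/e is the optimal factor for maximization over a matroid with value queries. For general packing families, Bruggmann and Zenklusen [4] showed that a linear optimization oracle does not suffice for good submodular maximization.

In this paper, we find the exact dependence on curvature in the framework of [7]. The reduction can be kept lossless up to curvature 1 − 1/α, and in general no further. The lower bound holds separately for each problem in a large class, with explicitly given instances. For coverage profits, it raises the familiar constant e/(e − 1) ≈ 1.582 to 3.146… already for paths in series-parallel graphs.

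### 1.1 Organization of the paper

Section 2 defines the problems and describes the results. The algorithm is in Sect. 3 and the matching lower bound is in Sect. 4. Section 5 considers problems that need not be closed under substitution, and Sect. 6 has some final remarks.

## 2 Preliminaries

### 2.1 The setting

Let $U$ be a nonempty finite set. A function $f:2^U\to\{0,1\}$ is *increasing* if it is nondecreasing under inclusion and $f(U)=1$. A set $S$ is *feasible* if $f(S)=1$. An *increasing problem* $\Pi$ is a class of encoded pairs $(U,f)$, with $f$ increasing and computable in polynomial time. We assume that $f(\emptyset)=0$ in at least one instance. For a vector $w$, write $w(S)=\sum_{e\in S}w_e$.

A *profit* is a nondecreasing submodular function $g$ with $g(\emptyset)=0$. It has *curvature at most* $\kappa$ if
$$g(U)-g(U-e)\ \ge\ (1-\kappa)\,g(\{e\})\qquad\text{for all } e\in U .$$
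It is a *coverage profit* if each element covers a listed set of weighted clients and $g(S)$ is the total weight covered by $S$. In that case, the inequality says that at most a fraction $\kappa$ of the weight covered by an element is shared with other elements. We consider two problems.

**MinLin**$(\Pi)$: Given $(U,f)\in\Pi$ and rational weights $w\ge0$, minimize $w(S)$ over feasible $S$.

**MinRatio**$_\kappa(\Pi)$: Given $(U,f)\in\Pi$, nonnegative integers $a_0$, $b_0$ and $a_e$ for $e\in U$, and an integer-valued profit $g$ of curvature at most $\kappa$, minimize
$$\operatorname{ratio}(S)=\frac{a_0+a(S)}{b_0+g(S)}$$
over feasible $S$. The denominator is assumed positive on feasible sets.

The case $\kappa=0$ is the problem of [7]. Our algorithms only evaluate $g$, and our lower bounds use only coverage profits. In the lower bounds, $\kappa$ is a rational constant. We describe the hard instances with rational data, to be multiplied by a common denominator.

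By a *formula* we mean a Boolean formula built from $\wedge$ and $\vee$ in which each variable occurs once. A set of variables *satisfies* a formula if setting just those variables to true does. A *minterm* is a minimal satisfying set. A *connector* is a formula of the form $z$ or $z\wedge\Phi$, where $z$ is a variable.

Given $(U,f)$ and connectors $\Phi_e$, $e\in U$, on disjoint sets of variables, let $U'$ be the set of all their variables. For $R\subseteq U'$, put
$$\pi(R)=\{e\in U: R\text{ satisfies }\Phi_e\},\qquad f'(R)=f(\pi(R)).$$
We call $\Pi$ *series-parallel closed* if, whenever $(U,f)\in\Pi$, the pair $(U',f')$ can be written as an instance of $\Pi$ in polynomial time.

There are two main groups of examples. In both, $U$ is the edge set of a multigraph, and a set is feasible if it contains a solution.

* *Shortest path, Steiner tree, Steiner forest, directed Steiner tree, and the survivable network design problem of Jain* [14]. Replace each edge by a two-terminal network, with $\wedge$ as series and $\vee$ as parallel composition. New vertices have no requirements. The edge $z$ lets at most one of a family of edge-disjoint paths cross the network.
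* *Two-terminal cut, multiway cut, multicut, and feedback arc set.* Here the chosen edges are deleted, so $\wedge$ is parallel and $\vee$ is series composition.

In directed problems, each network is oriented from the tail to the head of the arc it replaces.

Finally, MinLin$(\Pi)$ has an *NP-hard gap* $\alpha$ if a polynomial-time reduction maps each 3SAT instance $\varphi$ to an instance of MinLin$(\Pi)$ and a rational $W>0$ with the following property. The optimum is at most $W$ if $\varphi$ is satisfiable, and at least $\alpha W$ otherwise. Every increasing problem has gap 1, by mapping every $\varphi$ to one fixed instance.

### 2.2 A first approach

One may replace $g(S)$ by $\sum_{e\in S}g(\{e\})$ and apply [7]. This gives the factor $\alpha/(1-\kappa)$, which exceeds $\alpha$ for every positive curvature and is unbounded as $\kappa\to1$.

For a lower bound, one may place a hard coverage instance next to a hard instance of the linear problem. We do this in Sect. 5, but for shortest path with $\kappa=1$ it gives only e/(e − 1). The weakness of that construction is that the optimum pays separately for feasibility and for profit. We need instances in which the optimum obtains both with one payment, while an efficient algorithm has to pay twice.

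### 2.3 Main result

For $\alpha\ge1$ and $\kappa\in[0,1]$, define
$$\psi(t)=(1-\kappa)(\alpha+t)+\kappa(1-\mathrm e^{-t}),\qquad
\theta(\alpha,\kappa)=\min_{t\ge0}\frac{\alpha+t}{\min\{1,\psi(t)\}},\tag{1}$$
where division by zero gives $\infty$. The function $\theta$ is nondecreasing and continuous in $\alpha$, since multiplying $\alpha$ by $x\ge1$ multiplies the fraction by a number in $[1,x]$.

We show that an $\alpha$-approximation for MinLin$(\Pi)$ gives a $\theta(\alpha,\kappa)$-approximation for MinRatio$_\kappa(\Pi)$ (Theorem 1). If $\Pi$ is series-parallel closed and has an NP-hard gap $\alpha$, every smaller constant is NP-hard (Theorem 2). Under a circuit complexity assumption, the formula is exact for nonuniform algorithms even without a known gap (Theorem 3). Some rounded values follow.

| $\kappa$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| $\theta(1,\kappa)$ | 1 | 1.258 | 1.567 | 2.050 | 3.146 |
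| $\theta(2,\kappa)$ | 2 | 2 | 2 | 2.618 | 4.505 |

The next proposition evaluates (1). It also supplies the multiplier used in our hard instances.

**Proposition 1** *Let $\rho>1$ satisfy $\rho-\ln\rho=\alpha+1$, and write $\theta=\theta(\alpha,\kappa)$.*

1. *If $\kappa\le1-1/\alpha$, then $\theta=\alpha$.*
2. *If $1-1/\alpha<\kappa<1-(\rho-1)^{-2}$, then $\theta$ is the unique root of $(1-\kappa)(x-1)=\kappa\,\mathrm e^{\alpha-x}$.*
3. *If $\kappa\ge1-(\rho-1)^{-2}$, then $\theta=1/(1-\kappa+\kappa/\rho)$.*

*In the last two cases $\theta>\alpha$. In every case there is $s^*\in[0,1]$ such that*
$$1-s^*+s^*\psi(t)\ \le\ (\alpha+t)/\theta\qquad\text{for all }t\ge0.\tag{2}$$

*Proof* We have $\min\{1,\psi\}\le1-s^*+s^*\psi$. It therefore suffices to show that the claimed value is attained in (1) and satisfies (2).

The derivative of $(1-\mathrm e^{-t})/(\alpha+t)$ has the sign of $\mathrm e^{-t}(\alpha+t+1)-1$. Hence $\psi(t)/(\alpha+t)$ is nondecreasing up to $t^*=\ln\rho$, where it attains its maximum $1-\kappa+\kappa/\rho$. Since $\alpha+t^*=\rho-1$, the three cases are, respectively,
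$$\psi(0)\ge1,\qquad \psi(0)<1<\psi(t^*),\qquad \psi(t^*)\le1 .$$

In the first case, take $t=0$ and $s^*=0$. In the third, take $t=t^*$ and $s^*=1$; the value is then at least $\alpha+t^*$.

In the second case, let $t_0\in(0,t^*)$ solve $\psi(t_0)=1$. The value at $t_0$ is $x=\alpha+t_0$, which solves the stated equation. As $\psi(t)/(\alpha+t)$ is nondecreasing at $t_0$, we have $x\psi'(t_0)\ge1$. Put $s^*=1/(x\psi'(t_0))$. By concavity,
$$1-s^*+s^*\psi(t)\le1+s^*\psi'(t_0)(t-t_0)=(\alpha+t)/x .\qquad\square$$

## 3 Approximating rational objectives with submodular profits

Let MinWeight$_\alpha$ be an $\alpha$-approximation algorithm for MinLin$(\Pi)$. As in [23], split the profit by setting
$$\ell_e=g(U)-g(U-e),\qquad h(S)=g(S)-\ell(S).$$
Then $\ell\ge0$, and $h$ is nondecreasing and submodular. Throughout this section, $O$ is an optimal solution and $c^*=\operatorname{ratio}(O)$.

### 3.1 The algorithm

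We apply the truncated weights of [7] to the linear part $\ell$, and treat $h$ greedily with the same weights. The two-phase search is also adapted from [7].

Greedy$(G,w)$
1. $T\leftarrow\{e:w_e=0\}$
2. **while** some $e\notin T$ has $G(T+e)-G(T)>w_e$, add to $T$ such an element maximizing $(G(T+e)-G(T))/w_e$
3. **return** $T$

Candidate$(c)$
1. $w_e\leftarrow\max\{0,\,a_e-c\,\ell_e\}$ for each $e\in U$
2. **return** Greedy$(c\,h,w)\ \cup$ MinWeight$_\alpha(U,w,f)$

Search
1. $B\leftarrow b_0+g(U)$; $S\leftarrow U$; $\mathit{low}\leftarrow0$; $\mathit{high}\leftarrow\operatorname{ratio}(U)$
2. **while** $\mathit{high}-\mathit{low}>1/B^2$ **do**
   * $c\leftarrow(\mathit{low}+\mathit{high})/2$; $R\leftarrow$ Candidate$(c)$
   * **if** $\operatorname{ratio}(R)<c$ **then** $S\leftarrow R$ and $\mathit{high}\leftarrow c$ **else** $\mathit{low}\leftarrow c$
3. $S'\leftarrow$ Candidate$(\operatorname{ratio}(S))$
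4. **return** the better of $S$ and $S'$

### 3.2 Analysis of the running time

Search makes $O(\log(2+a_0+a(U))+\log B)$ calls to Candidate, each with a parameter of polynomial bit length. Each call uses MinWeight$_\alpha$ once and evaluates $g$ at most $O(|U|^2)$ times. Thus the algorithm runs in polynomial time.

### 3.3 Analysis of the approximation ratio

Every candidate is feasible, because $f$ is increasing. The first lemma is essentially the greedy bound of Jin et al. [15]. We include a proof of the form we need.

**Lemma 1** *Let $G$ be nondecreasing and submodular, let $w\ge0$, and put $Z=\{e:w_e=0\}$. For every $t\ge0$, the output $T$ of* Greedy$(G,w)$ *satisfies*
$$G(T)-w(T)\ \ge\ \mathrm e^{-t}G(Z)+(1-\mathrm e^{-t})G(O)-t\,w(O).$$

*Proof* Every step increases $G-w$, so $G(T)-w(T)\ge G(Z)$. This settles the case $w(O)=0$, in which $O\subseteq Z$.

Suppose $w(O)>0$, and let $Z=T_0,T_1,\dots,T$ be the successive sets. Let $y$ be the piecewise linear function through the points $(w(T_j),G(T_j))$, continued with slope 1 after the last one. Then $y(\tau)-\tau$ is nondecreasing, with final value $G(T)-w(T)$.

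On the piece starting at $T_j$, including the final ray, the slope is at least $(G(T_j+e)-G(T_j))/w_e$ for every $e\notin T_j$. By monotonicity and submodularity,
$$G(O)-y(\tau)\le G(O\cup T_j)-G(T_j)\le y'(\tau)\,w(O).$$
Thus $(G(O)-y(\tau))\,\mathrm e^{\tau/w(O)}$ is nonincreasing. At $\tau=t\,w(O)$ this gives $y(\tau)\ge \mathrm e^{-t}G(Z)+(1-\mathrm e^{-t})G(O)$, and the claim follows. □

**Lemma 2** *Let $\lambda\ge1\ge\gamma\ge0$ and $\mu=\min\{1,(1-\kappa)\lambda+\kappa\gamma\}>0$. Let $c>(\lambda/\mu)c^*$, let $w$ be as in* Candidate$(c)$, *and put $L=\{e:w_e=0\}$. If a feasible set $R\supseteq L$ satisfies*
$$c\,h(R)-w(R)\ \ge\ c\,[(1-\gamma)h(L)+\gamma h(O)]-\lambda\,w(O),\tag{3}$$
*then $\operatorname{ratio}(R)<c$.*

*Proof* We must show that $\Delta=c\,(b_0+g(R))-a_0-a(R)$ is positive. Since $L\subseteq R$,
$$\Delta=c\,b_0-a_0+\sum_{e\in L}(c\,\ell_e-a_e)+c\,h(R)-w(R),$$
and every term of the sum is nonnegative.

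Put $O_1=O\cap L$, $O_2=O\setminus L$ and $D=g(O)-g(O_1)$. Then $h(O)-h(O_1)=D-\ell(O_2)$ and $w(O)=a(O_2)-c\,\ell(O_2)$. Restrict the sum to $O_1$, and use (3) and $h(L)\ge h(O_1)$. This gives
$$\Delta\ \ge\ c\,(b_0+g(O_1))+c\,[\gamma D+(\lambda-\gamma)\ell(O_2)]-a_0-a(O_1)-\lambda\,a(O_2).$$
By the curvature bound and submodularity,
$$\ell(O_2)\ge(1-\kappa)\sum_{e\in O_2}g(\{e\})\ge(1-\kappa)D .$$
The expression in square brackets is therefore at least $\mu D$. As $\mu\le1\le\lambda$, we conclude that
$$\Delta\ \ge\ c\mu\,(b_0+g(O))-\lambda\,(a_0+a(O))=(c\mu-\lambda c^*)(b_0+g(O))>0.\qquad\square$$

**Theorem 1** *For every increasing problem $\Pi$, an $\alpha$-approximation algorithm for* MinLin$(\Pi)$ *makes* Search *a $\theta(\alpha,\kappa)$-approximation algorithm for* MinRatio$_\kappa(\Pi)$.

*Proof* Let $t$ attain the minimum $\theta$ in (1). The output of MinWeight$_\alpha$ has weight at most $\alpha\,w(O)$, and $h$ is nondecreasing. By Lemma 1, each candidate satisfies (3) with $\lambda=\alpha+t$ and $\gamma=1-\mathrm e^{-t}$. By Lemma 2, Candidate$(c)$ has ratio less than $c$ whenever $c>\theta c^*$.

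It follows that the loop maintains $\mathit{low}\le\theta c^*$ and $\operatorname{ratio}(S)\le\mathit{high}$. If $\operatorname{ratio}(S)\le\theta c^*$ at the end, we are done. Otherwise $\operatorname{ratio}(S')<\operatorname{ratio}(S)$. Both are fractions with denominators at most $B$, so
$$\operatorname{ratio}(S')\le\mathit{high}-1/B^2\le\mathit{low}\le\theta c^*.\qquad\square$$

For example, the factor 2 for $k$-edge-connected spanning subgraphs [17] and for survivable network design [14] is retained for all profits of curvature at most $1/2$.

## 4 The matching lower bound

We start from Feige's hardness theorem for maximum coverage [10], in the form proved by Ezra, Feldman and Schlesinger [9, Proposition 3.2].

**Proposition 2** [9,10] *For every $\eta>0$, a polynomial-time reduction maps a 3SAT instance $\varphi$ to an integer $k$ and subsets $A_1,\dots,A_m$ of a set $Q$, each of size $|Q|/k$, with the following properties. If $\varphi$ is satisfiable, some $k$ of the sets partition $Q$. Otherwise, for every $t\ge0$, any collection of at most $tk$ of the sets covers at most a fraction $1-\mathrm e^{-t}+\eta$ of $Q$.*

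In [9], $t$ is bounded by an arbitrary constant. That suffices, since the assertion is trivial for $t\ge\ln(1/\eta)$.

### 4.1 A formula whose minterms cover almost nothing

We compose the coverage instance with itself. Recursive composition has been used before to amplify hardness, for group Steiner trees [12] and for paths collecting many labels [8]. Here we must control both the minterms and all other sets of variables, since a solution may buy anything in addition to a minterm.

**Lemma 3** *For every $\varepsilon>0$, a polynomial-time reduction maps a 3SAT instance $\varphi$ to a formula $\Gamma$, an integer $N$, a set $V$, and a subset $C_x\subseteq V$ of size $|V|/N$ for each variable $x$, such that:*

(a) *every minterm has $N$ variables;*

(b) *if $\varphi$ is satisfiable, the sets $C_x$ of some minterm cover $V$;*

(c) *if $\varphi$ is unsatisfiable, any set of at most $tN$ variables covers at most a fraction $1-\mathrm e^{-t}+\varepsilon$ of $V$, for every $t\ge0$;*

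(d) *if $\varphi$ is unsatisfiable, every minterm covers at most a fraction $\varepsilon$ of $V$.*

*Proof* Let $M=\lceil2/\varepsilon\rceil$ and $\eta=\min\{\varepsilon,\mathrm e^{-M}/2\}$. Choose a constant $H$ with $(1-\eta)^H\le\varepsilon/2$, and apply Proposition 2.

We define formulas $\Gamma_0,\dots,\Gamma_H$, where the variables of $\Gamma_i$ are labelled by words in $Q^i$. Different variables may share a label. The formula $\Gamma_0$ is one variable, labelled by the empty word. To obtain $\Gamma_{i+1}$, replace each variable of $\Gamma_i$, say with label $p$, by a conjunction of $k$ copies of
$$\bigvee_{j=1}^m\ \bigwedge_{v\in A_j}x_{j,v}.$$
Every copy has fresh variables, and $x_{j,v}$ has label $pv$.

To obtain $\Gamma$, replace each variable of $\Gamma_H$, say with label $p$, by a conjunction of $k$ fresh copies of $\bigvee_{j=1}^m x_j$, and set $C_{x_j}=\{p\}\times A_j$. Put $V=Q^H\times Q$ and $N=k|Q|^H$. The construction has polynomial size, and $|C_x|=|V|/N$.

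A minterm is obtained by descending from the root, keeping all arguments of each conjunction and one argument of each disjunction. Thus a minterm $P$ of $\Gamma$ determines minterms $P_0,\dots,P_H$ of $\Gamma_0,\dots,\Gamma_H$. Each variable of $P_i$ selects $k$ of the sets $A_j$, possibly with repetition. It gives rise to exactly $|Q|$ variables of $P_{i+1}$ if $i<H$, and to $k$ variables of $P$ if $i=H$. This proves (a).

For (b), let every variable select a partition of $Q$. Then each word of $Q^i$ occurs exactly once in $P_i$, and $P$ covers $V$.

For (c), suppose that $t_pk$ of the given variables cover subsets of $\{p\}\times Q$. They cover at most a fraction $1-\mathrm e^{-t_p}+\eta$ of that block. The average of $t_p$ over $p\in Q^H$ is at most $t$, so (c) follows by concavity.

For (d), fix a minterm. For $p\in Q^i$, let $n(p)$ count the variables of $P_i$ with label $p$. For $i<H$ we have
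$$\sum_{v\in Q}n(pv)=|Q|\,n(p).$$
Choose $v_1,\dots,v_H\in Q$ independently and uniformly. Then $X_i=n(v_1\cdots v_i)$ is a nonnegative integer-valued martingale with $X_0=1$, and it stays at zero once it gets there. By the maximal inequality, it ever exceeds $M$ with probability at most $1/M$.

If $n(p)\le M$, the points $v$ with $n(pv)>0$ lie in a union of at most $Mk$ sets $A_j$. So $n(pv)=0$ for at least a fraction $\mathrm e^{-M}-\eta\ge\eta$ of the points $v$. The probability that $1\le X_i\le M$ for all $i\le H$ is therefore at most $(1-\eta)^H$. Altogether,
$$\Pr[X_H>0]\le1/M+(1-\eta)^H\le\varepsilon .$$
The minterm covers no point of $\{p\}\times Q$ when $n(p)=0$, and (d) follows. □

### 4.2 The reduction

We now replace each unit of weight in a linear instance by copies of $\Gamma$. All units share the same clients. Without this sharing, an algorithm could collect profit at full efficiency by buying a little from each of many copies.

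**Lemma 4** *Let $\Pi$ be series-parallel closed. Fix rationals $\alpha\ge1$, $\kappa\in[0,1]$ and $r<\theta(\alpha,\kappa)$. From an instance $(U,f,w)$ of* MinLin$(\Pi)$, *a rational $W>0$ and a 3SAT instance $\varphi$, one can construct in polynomial time, by substituting connectors, an instance $J$ of* MinRatio$_\kappa(\Pi)$ *with a coverage profit such that:*

(i) *if $\varphi$ is satisfiable and some feasible $S$ has $w(S)\le W$, the optimum of $J$ is at most $1$;*

(ii) *if $\varphi$ is unsatisfiable, every feasible set $R$ of $J$ with $w(\pi(R))\ge\alpha W$ has $\operatorname{ratio}(R)>r$.*

*Proof* Write $\theta=\theta(\alpha,\kappa)$, and fix a rational $\varepsilon\in(0,1)$ with
$$\frac{1-\varepsilon}{1/\theta+(\alpha+2)\varepsilon}>r.\tag{4}$$
Fix a rational $s\in[0,1)$ within $\varepsilon$ of the number $s^*$ in (2). Obtain $\Gamma$, $N$ and $V$ from Lemma 3, and set
$$K=\lceil|U|/\varepsilon\rceil,\qquad u_e=\lfloor K\min\{w_e/W,\alpha\}\rfloor .$$

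A *slot* is a disjunction of $K$ fresh copies of $\Gamma$, numbered $1,\dots,K$. Replace each $e\in U$ by the conjunction of a variable $z_e$ and $u_e$ slots. These connectors have polynomial size.

The variables $z_e$ have cost zero and cover nothing. A variable $x$ in copy $i$ of any slot has cost $a_x=1/(KN)$ and covers $\{i\}\times C_x$. Let $\operatorname{cov}(R)$ be the fraction of $\{1,\dots,K\}\times V$ covered by $R$, and define
$$a_0=0,\qquad b_0=1-s,\qquad g(R)=s\,[(1-\kappa)\,a(R)+\kappa\operatorname{cov}(R)].$$
This is a coverage profit, with the linear term given by one private client for each variable. Since $\operatorname{cov}(\{x\})=a_x$, its curvature is at most $\kappa$. All denominators are positive.

To prove (i), note first that all costs are zero if there are no slots. Otherwise, since $u(S)\le K$, we can assign a slot to each $i\in\{1,\dots,K\}$ so that every slot of every element of $S$ is assigned at least once. For each $i$, take the minterm of Lemma 3(b) in copy $i$ of the assigned slot. Together with all the $z_e$, these form a feasible set $R$ with $a(R)=\operatorname{cov}(R)=1$. Its ratio is 1.

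To prove (ii), observe that $w(\pi(R))\ge\alpha W$ implies
$$u(\pi(R))\ge\alpha K-|U|\ge(\alpha-\varepsilon)K .$$
Let $\beta=\lceil(\alpha-\varepsilon)K\rceil/K$, so that $\alpha-\varepsilon\le\beta\le\alpha$. Choose $\beta K$ slots satisfied by $R$. In each, choose a minterm of one copy of $\Gamma$ that is contained in $R$, and let $P$ be the union of these minterms. By Lemma 3(a) and (d),
$$a(P)=\beta,\qquad \operatorname{cov}(P)\le\beta\varepsilon\le\alpha\varepsilon .$$

Let $t=a(R\setminus P)$. Suppose that $t_iN$ variables of $R\setminus P$ lie in copies numbered $i$. By Lemma 3(c), they cover at most a fraction $1-\mathrm e^{-t_i}+\varepsilon$ of $\{i\}\times V$, whichever slots they come from. The $t_i$ have average $t$, so concavity gives
$$\operatorname{cov}(R)\le1-\mathrm e^{-t}+(\alpha+1)\varepsilon .$$
Now use $a(R)=\beta+t\le\alpha+t$, inequality (2), and $|\psi(t)-1|\le\alpha+t$. We obtain
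$$b_0+g(R)\ \le\ 1-s+s\,\psi(t)+(\alpha+1)\varepsilon\ \le\ (\alpha+t)\bigl(1/\theta+(\alpha+2)\varepsilon\bigr).$$
On the other hand, $a(R)\ge(1-\varepsilon)(\alpha+t)$. By (4), $\operatorname{ratio}(R)>r$. □

**Theorem 2** *Let $\Pi$ be series-parallel closed, and let $\alpha\ge1$ and $\kappa\in[0,1]$ be rational. If* MinLin$(\Pi)$ *has an NP-hard gap $\alpha$, then it is NP-hard to approximate* MinRatio$_\kappa(\Pi)$ *within any constant smaller than $\theta(\alpha,\kappa)$, even for coverage profits.*

*Proof* Fix a rational $r<\theta(\alpha,\kappa)$. Apply the gap reduction to $\varphi$, and then Lemma 4 to its output and the same $\varphi$. The optimum of $J$ is at most 1 if $\varphi$ is satisfiable, and exceeds $r$ otherwise. □

**Corollary 1** *Let $\kappa\in[0,1]$ be rational, and suppose P ≠ NP.*

1. *For shortest path and for two-terminal cut, the best constant factor for* MinRatio$_\kappa$ *is exactly $\theta(1,\kappa)$, even in series-parallel graphs.*
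2. *Under the Unique Games Conjecture, the best constant factor for directed multicut with two terminal pairs is exactly $\theta(2,\kappa)$. It equals 2 if and only if $\kappa\le1/2$.*

*Proof* The upper bounds follow from Theorem 1; in the second item, the union of two minimum cuts is a 2-approximation. For the first lower bound, use gap 1 with the graph consisting of one edge. For the second, the conjecture gives an NP-hard gap $2-\delta$ for every $\delta\in(0,1)$ [5,18], and $\theta$ is continuous in $\alpha$. □

### 4.3 Problems whose linear threshold is unknown

Theorem 2 matches Theorem 1 when the linear problem has matching upper and lower bounds. For nonuniform algorithms we can dispense with that requirement.

Let $\alpha_\Pi$ be the infimum of the constant factors achievable for MinLin$(\Pi)$ by polynomial-size circuits. Let $r_{\Pi,\kappa}$ be the corresponding infimum for MinRatio$_\kappa(\Pi)$ with coverage profits. We use the following assumption.

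(A) *For every polynomial $p$ and all sufficiently large $\nu$, no circuit of size $p(\nu)$ decides all 3SAT instances of length at most $\nu$.*

The proof below combines Lemma 4 with the standard minimax and sampling argument for circuits; see Lipton and Young [19].

**Theorem 3** *Assume* (A). *If $\Pi$ is series-parallel closed and $\alpha_\Pi<\infty$, then $r_{\Pi,\kappa}=\theta(\alpha_\Pi,\kappa)$ for every rational $\kappa\in[0,1]$.*

*Proof* The reduction of Theorem 1 also applies to circuits, so continuity gives $r_{\Pi,\kappa}\le\theta(\alpha_\Pi,\kappa)$.

Suppose that a circuit family $\mathcal A$ achieves a rational factor $r<\theta(\alpha_\Pi,\kappa)$. If $\alpha_\Pi=1$, Theorem 2 with gap 1 contradicts (A). Otherwise, choose a rational $\alpha\in[1,\alpha_\Pi)$ with $r<\theta(\alpha,\kappa)$.

Fix a large $\nu$. Let $\mathcal I$ be the set of tuples $I=(U,f,w,W)$ of length at most $\nu$ whose linear optimum is at most $W$. Let $\mathcal F$ be the set of satisfiable 3SAT instances of length at most $\nu$. Both sets have fewer than $2^{\nu+1}$ members. For $I\in\mathcal I$ and any $\varphi$, let $R$ be the output of $\mathcal A$ on the instance of Lemma 4. Say that $\varphi$ *helps* $I$ if $w(\pi(R))<\alpha W$.

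If $\varphi\in\mathcal F$ does not help $I$, then Lemma 4(i) gives
$$\operatorname{ratio}(R)\le r\quad\text{and}\quad w(\pi(R))\ge\alpha W.\tag{5}$$
By Lemma 4(ii), the test (5) never succeeds for an unsatisfiable $\varphi$.

By the minimax theorem, one of the following holds.

* There is a distribution on $\mathcal I$ under which each $\varphi\in\mathcal F$ fails to help with probability at least $1/2$.
* There is a distribution on $\mathcal F$ under which each $I\in\mathcal I$ is helped with probability at least $1/2$.

In the first case, independent sampling and a union bound give $\nu+1$ tuples such that every $\varphi\in\mathcal F$ fails to help one of them. A circuit that stores these tuples and tests (5) decides 3SAT on lengths at most $\nu$. Its size is bounded by a fixed polynomial, so (A) excludes this case for all large $\nu$.

Thus the second case holds for all large $\nu$. Sampling gives $\nu+1$ members of $\mathcal F$ such that every $I\in\mathcal I$ is helped by one of them. A polynomial-size circuit storing them finds, for every $I\in\mathcal I$, a feasible set of weight less than $\alpha W$.

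Now fix a rational $\delta>0$ with $(1+\delta)\alpha<\alpha_\Pi$. Given a linear instance, return its zero-weight elements if they form a feasible set. Otherwise, try all $W$ in a geometric progression of ratio $1+\delta$, from the least positive weight to the first term that is at least $w(U)$, and keep the best feasible output. This is a $(1+\delta)\alpha$-approximation by polynomial-size circuits, contrary to the definition of $\alpha_\Pi$. □

In particular, under (A), the formula is exact for Steiner tree, Steiner forest, multiway cut and survivable network design, whatever their best nonuniform linear factors may be.

## 5 Problems without series-parallel closure

A weaker lower bound holds under a very mild hypothesis. Say that $\Pi$ *admits idle elements* if one can add to any instance, in polynomial time, a prescribed number of elements on which $f$ does not depend. Isolated vertices serve this purpose in vertex cover, and loops do in spanning subgraph problems. Define
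$$\chi(t)=(1-\kappa)t+\kappa(1-\mathrm e^{-t}),\qquad \sigma(\alpha,\kappa)=\frac{\alpha}{\min\{1,\chi(\alpha)\}}.$$

**Theorem 4** *Let $\alpha\ge1$ and $\kappa\in[0,1]$ be rational.*

1. *If $\Pi$ admits idle elements and* MinLin$(\Pi)$ *has an NP-hard gap $\alpha$, then it is NP-hard to approximate* MinRatio$_\kappa(\Pi)$ *within any constant smaller than $\sigma(\alpha,\kappa)$.*
2. *For vertex cover in hypergraphs with edges of size at most $d$,* MinRatio$_\kappa$ *has a $\sigma(d,\kappa)$-approximation algorithm.*

*Proof* For the first item, write $\sigma=\sigma(\alpha,\kappa)$. If $\chi(\alpha)\ge1$, then $\sigma=\alpha$, and it suffices to take $a=w$, $a_0=0$, $b_0=1$ and $g=0$.

Otherwise $\kappa>0$, so $\chi$ is increasing and strictly concave, with $\chi(0)=0$. Hence $q^*=\alpha\chi'(\alpha)/\chi(\alpha)$ lies in $(0,1)$, and the tangent at $\alpha$ gives
$$\chi(t)\le\bigl((1-q^*)\alpha+q^*t\bigr)/\sigma .$$
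Choose rationals $q\in(0,1)$ and $\eta>0$. Apply both the gap reduction and Proposition 2 to $\varphi$. Give each original element cost $(1-q)w_e/W$ and no profit. Add an idle element of cost $q/k$ for each set $A_j$. If a set contains $tk$ idle elements and they cover a fraction $y$ of $Q$, its profit is $(1-\kappa)t+\kappa y$. This is a coverage profit of curvature at most $\kappa$. Put $a_0=0$ and $b_0=\eta$.

If $\varphi$ is satisfiable, the optimum is at most 1. Otherwise a feasible set with $tk$ idle elements has ratio at least
$$\frac{(1-q)\alpha+qt}{\chi(t)+2\eta}\ \ge\ \frac{\min\{q/q^*,\,(1-q)/(1-q^*)\}}{1/\sigma+2\eta/((1-q^*)\alpha)} .$$
The right-hand side tends to $\sigma$ as $q\to q^*$ and $\eta\to0$.

For the second item, we change step 2 of Candidate$(c)$. Following Bar-Yehuda and Even [2], compute a maximal vector $y\ge0$ on the hyperedges such that
$$w''_e:=\sum_{F\ni e}y_F\le w_e\qquad\text{for every vertex } e.$$
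Put $w'=w-w''$ and return $R=$ Greedy$(c\,h,w')$.

By maximality, the zero set of $w'$ is a vertex cover. It contains $L$ and is contained in $R$. Since $O$ is a vertex cover,
$$w''(R)\le d\sum_Fy_F\le d\,w''(O).$$
Together with Lemma 1 for $w'$ and $t=d$, this gives (3) with $\lambda=d$ and $\gamma=1-\mathrm e^{-d}$. Lemma 2 and the search argument of Theorem 1 now give the factor $\sigma(d,\kappa)$. □

Under the Unique Games Conjecture, vertex cover with edges of size $d\ge2$ has an NP-hard gap $d-\delta$ for every $\delta\in(0,1)$ [16]. The two parts of Theorem 4 then match. A recent preprint [21] announces factor-two hardness for graphs without the conjecture; we do not rely on it.

Thus, under the conjecture, vertex cover in graphs and two-pair directed multicut both have linear threshold 2, but behave differently with submodular profits. Vertex cover keeps the factor 2 up to curvature $1/(1+\mathrm e^{-2})\approx0.881$, and its threshold rises only to 2.313…. Directed multicut keeps it only up to curvature $1/2$, and its threshold rises to 4.505….

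## 6 Final remarks

Consider an increasing problem that admits idle elements, has an $\alpha$-approximation, and has NP-hard gaps approaching $\alpha$. Unless P = NP, its threshold at curvature $\kappa$ lies between $\sigma(\alpha,\kappa)$ and $\theta(\alpha,\kappa)$. Series-parallel closure forces the upper end, while vertex cover attains the lower end under the Unique Games Conjecture.

We do not know where the $k$-edge-connected spanning subgraph problem, the motivating example of [7], lies in this range. Our substitution does not apply to it, because the new vertices would have to be spanned. In particular, it remains open whether it has a 2-approximation for some curvature greater than $1/2$.
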